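# Positive definite covariance estimation at near-minimax rates for every sparsity class

Claude

*Autonomous unpublished manuscript*

## Summary

For an arbitrary family of sparsity patterns, we construct a sparse positive definite covariance estimator whose spectral norm error is governed by a combinatorial index of the family. The estimator retains both bounds of Rothman (2012, Theorem 1), and for Gaussian data its spectral norm bound can be smaller by a polynomial factor than that of Rothman or of thresholding. A duality between coverings and random graphs shows that the index determines the Gaussian minimax rate, up to a power of $\log p$, for every family, dimension $p$ and sample size $n$. For example, a pattern of degree $d$ that is known only up to a relabelling of the variables requires about $d$ observations, whereas thresholding requires about $d^2$.

*Some key words:* Covariance graph; Duality; High-dimensional data; Minimax rate; Sparsity; Spectral norm.

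## 1. Introduction

A large covariance matrix can be estimated from few observations when most of its entries vanish. The attainable accuracy depends on what is known about the positions of the zeros. We study this dependence under the spectral norm, for estimators that are sparse and positive definite.

For a matrix $M$, write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $|M|_1$ and $|M|_\infty$ for the sum and maximum of the absolute entries, and $M^-$ for its off-diagonal part. Put $\langle M,M'\rangle=\mathrm{tr}(M^{\rm T}M')$. A set $A$ of index pairs has cardinality $|A|$ and indicator matrix $1_A$, and $M(A)=\langle M,1_A\rangle$. A graph is a symmetric set of off-diagonal pairs, and $G(M)$ is the support of $M^-$. We abbreviate $\log p$ to $L$, where $p\ge2$.

Starting from the sample correlation matrix $R$, Rothman (2012) studied

$$
\mathop{\rm argmin}_{\Theta\succ0}\big(\|\Theta-R\|_F^2/2-\tau\log\det\Theta+\lambda|\Theta^-|_1\big). \tag{1}
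$$

If the true graph $G$ has $s$ elements, his Theorem 1 gives Frobenius norm error of order $(sL/n)^{1/2}$ for the correlation matrix, and spectral norm error of order $\{(s+1)L/n\}^{1/2}$ for the covariance matrix. Xue et al. (2012) obtained related bounds with an eigenvalue constraint in place of the barrier.

If $G$ has maximum degree $d\ge1$, thresholding has spectral norm error of order $d(L/n)^{1/2}$ (Bickel & Levina, 2008), and $d$ can be replaced by $\|1_G\|$ (Wainwright, 2019, Theorem 6.23; see also El Karoui, 2008). Liu et al. (2014) and Choi et al. (2019) attained the thresholding rate with positive definite estimators. Cai & Zhou (2012) proved it to be minimax in high dimensions when only $d$ is known.

The faster rate $(d/n)^{1/2}$, up to logarithms, is available if the graph is given (Levina & Vershynin, 2012), or in a spiked model supported on one unknown block (Cai et al., 2015). These optimal rates concern particular families of graphs, and we know of no result that gives the spectral norm rate for a general family. Local entropy equations describe minimax rates under general constraints (Ozminkowski et al., 2026), but they are suited to losses comparable with the Kullback–Leibler divergence, which the squared spectral norm is not.

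We attach to every family of graphs an index $\rho$ with $d^{1/2}\le\rho\le5^{1/2}\min(d,s^{1/2})$. We prove that $\rho$ replaces $s^{1/2}$ in Rothman's spectral norm bound, up to a logarithm, and that no further polynomial improvement is possible for any family. The new bound needs a joint tail condition, which cannot be dropped, and the estimator is not computationally efficient.

## 2. An estimator for a general sparsity class

### 2·1. Methodology

Let $X_1,\ldots,X_n$ be independent copies of $X=(X_{(1)},\ldots,X_{(p)})^{\rm T}$, which has mean zero, covariance matrix $\Sigma_0$ and correlation matrix $\Theta_0$. Put $S=n^{-1}\sum_iX_iX_i^{\rm T}$. Let $\mathcal G$ be any family of graphs on $\{1,\ldots,p\}$ that is closed under taking subgraphs and contains a nonempty graph. From now on $s$ and $d$ are the largest cardinality and the largest degree among its members.

A *rectangle* is a set $Q=I\times J$, with $I$ and $J$ nonempty and disjoint. Write $k_Q=|I|+|J|$. A *code* assigns a length $h(A)\in[0,\infty]$ to each nonempty set $A$ of pairs, subject to $\sum_Ap^{-h(A)}\le1$. Define

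$$
\rho_h(G)=\max_Q\ \min_{G\cap Q\subseteq A_1\cup\cdots\cup A_b}\ \sum_{j=1}^b\left[\frac{|A_j|\{h(A_j)+k_Q\}}{|Q|}\right]^{1/2},\qquad
\rho=\rho(\mathcal G)=\min_h\max_{G\in\mathcal G}\rho_h(G), \tag{2}
$$

where the inner minimum is over all finite covers. The minimum over codes is attained by compactness.

To interpret (2), note that the spectral norm is nearly determined by sums over rectangles. The sum of $\Sigma_0$ over $Q$ can be estimated on any subset of $Q$ that contains the nonzero entries. Large sets collect more noise, while sets chosen from a long list incur more selection bias. The index balances these costs. The use of code lengths to pay for selection follows Barron & Cover (1991).

Fix a code attaining $\rho$. For a nonempty set $U$, let $h^*(U)$ be the least value of $k_Q+\sum_{j=1}^b\{h(A_j)+1\}$ over all representations

$$
U=\{Q\cap(A_1\cup\cdots\cup A_a)\}\setminus(A_{a+1}\cup\cdots\cup A_b),\qquad 1\le a\le b .
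$$

For $\lambda>0$, define the seminorm

$$
N(M)=\max_{U:\,h^*(U)<\infty}\ \frac{|M(U)|}{\lambda\{h^*(U)|U|\}^{1/2}+\lambda^2h^*(U)\|1_U\|}.
$$

Let $\tilde\Sigma$ be a solution, with the fewest nonzero off-diagonal entries, of

$$
\text{minimize }\max\{N(S-\Sigma),1\}\quad\text{subject to}\quad\Sigma\succeq0,\quad G(\Sigma)\in\mathcal G,\quad|S-\Sigma|_\infty\le\lambda. \tag{3}
$$

If (3) is infeasible, set $\tilde\Sigma=I_p$. Our estimator is $\hat\Sigma=\tilde\Sigma+\lambda I_p$, and $\hat\Theta$ is its correlation matrix. Both are positive definite, with graph in $\mathcal G$, for every sample.

### 2·2. Rates of convergence

The first two assumptions are those of Rothman's Theorem 1. The letters $c$ and $C$ denote positive constants that depend only on the constants in the assumptions and may change between occurrences. All proofs are in the Appendix.

*Assumption* 1. The eigenvalues of $\Sigma_0$ lie in $[\kappa_1,\kappa_2]$, where $0<\kappa_1\le\kappa_2<\infty$.

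*Assumption* 2. For some $t_0>0$ and $C_1<\infty$, $\max_jE\{\exp(t_0X_{(j)}^2)\}\le C_1$.

*Assumption* 3. For some $C_2>0$ and every matrix $W$ with $\|W\|\le1/C_2$,
$E\{\exp\langle W,XX^{\rm T}-\Sigma_0\rangle\}\le\exp(C_2\|W\|_F^2)$.

Under Assumption 1, Assumptions 2 and 3 hold for Gaussian vectors. They also hold if $\Sigma_0^{-1/2}X$ has independent, uniformly sub-Gaussian coordinates (Rudelson & Vershynin, 2013).

**Theorem 1.** *Let $\lambda=K(n^{-1}\log p)^{1/2}$, where $K$ is a sufficiently large constant. Suppose that $\lambda\le c$ and $G(\Sigma_0)\in\mathcal G$. Under Assumptions 1 and 2, with probability at least $1-p^{-3}$,*

$$
\text{(i)}\quad\|\hat\Theta-\Theta_0\|_F\le Cs^{1/2}\lambda,\qquad\text{(ii)}\quad\|\hat\Sigma-\Sigma_0\|\le C\min(s^{1/2},d)\,\lambda .
$$

*If Assumption 3 also holds and $\rho\lambda\le1$, then with the same probability*

$$
\text{(iii)}\quad\|\hat\Sigma-\Sigma_0\|\le C\rho\log(2+d/\rho)\,\lambda ,
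$$

*and $s$ may be replaced by $|G(\Sigma_0)|$ in* (i) *and by $|G(\Sigma_0)|+1$ in* (ii).

Taking $\mathcal G$ to be all graphs with at most $s$ elements gives Rothman's rates under his assumptions. Part (iii) is the improvement, and it is nearly optimal whatever the family.

Fix $\kappa_1<1<\kappa_2$. Let $\mathcal R_n(\mathcal G)$ be the infimum of the numbers $x$ for which some estimator has spectral norm error at most $x$ with probability at least $7/8$, under every law $N(0,\Sigma_0)$ that satisfies Assumption 1 and has $G(\Sigma_0)\in\mathcal G$.

**Theorem 2.** *For all $n\ge1$, all $p\ge2$ and every family $\mathcal G$,*

$$
c(\log p)^{-5/2}\min\left\{1,\frac{\rho(\mathcal G)}{n^{1/2}}\right\}\le\mathcal R_n(\mathcal G)\le C(\log p)^{3/2}\min\left\{1,\frac{\rho(\mathcal G)}{n^{1/2}}\right\}.
$$

Thus $\rho^2$ is the sample size needed, up to logarithms. No relation between $n$, $p$, $s$ and $d$ is assumed. The two sides differ by a factor of order $(\log p)^4$, which we have not been able to remove.

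The family need not be singled out in advance. For any code $h$, let $\check\Sigma-\lambda I_p$ minimize $\rho_h\{G(\Sigma)\}$ subject to $\Sigma\succeq0$, $|S-\Sigma|_\infty\le\lambda$ and $N(S-\Sigma)\le1$. Set $\check\Sigma=I_p$ if these constraints are infeasible.

**Theorem 3.** *Let Assumptions 1–3 hold, take $\lambda$ as in Theorem 1, and put $\rho_0=\max[1,\rho_h\{G(\Sigma_0)\}]$. If $\rho_0\lambda\le1$, then $\|\check\Sigma-\Sigma_0\|\le C\rho_0\log(2\rho_0)\lambda$ with probability at least $1-p^{-3}$. Given any $p$ families $\mathcal G_1,\ldots,\mathcal G_p$, there is a single code for which $\rho_0\le2\rho(\mathcal G_j)$ whenever $G(\Sigma_0)\in\mathcal G_j$.*

The index can often be evaluated by counting.

**Proposition 1.** (i) *Every family satisfies*

$$
d^{1/2}\le\rho\le5^{1/2}\max_{G\in\mathcal G}\|1_G\|\le5^{1/2}\min(d,s^{1/2}).
$$

(ii) *Let $\mathcal G$ consist of all subgraphs of the members of a family $\mathcal H$. Suppose that on each set of $k>d$ vertices the members of $\mathcal H$ induce at most $p^{bk}$ different graphs, where $b\ge0$. Then $\rho^2\le2(b+4)d$.*

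## 3. Computation

For a fixed graph, the minimization in (3) is convex, but it can involve exponentially many constraints, and the graph must also be searched for. An optimal code is not needed. With any code, Theorem 1 holds with $\max_{G\in\mathcal G}\rho_h(G)$ in place of $\rho$, and the proof of Proposition 1 supplies explicit codes.

A general polynomial-time version is unlikely to exist. Applied to a single unknown block of size $d$, Theorem 1 detects a sparse spike of size about $(d/n)^{1/2}$. In suitable regimes, efficient detection well below $d/n^{1/2}$ would contradict the planted clique conjecture (Berthet & Rigollet, 2013; Gao et al., 2017).

## 4. Examples

### 4·1. Patterns with unknown labels

Proposition 1(ii) applies with $b=1$ if $\mathcal H$ consists of all relabellings of one graph, whatever that graph is. It also applies with $b=1$ to block-diagonal patterns with unknown blocks of size at most $d+1$.

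Suppose next that the variables have unknown locations in $\mathbb R^q$, with $q$ fixed. Assume that covariances vanish beyond unit distance and that each variable has at most $d$ others within that distance. The graph on $k$ vertices is determined by the signs of fewer than $k^2$ quadratics in $qk$ variables. There are at most $(Ck)^{qk}$ such graphs (Warren, 1968), so $b$ is again bounded.

In all these cases $\rho\asymp d^{1/2}$, and Theorem 1(iii) gives

$$
\|\hat\Sigma-\Sigma_0\|\le CK\log(2d)\left(\frac{d\log p}{n}\right)^{1/2}. \tag{4}
$$

For comparison, let $G$ be the band $0<|i-j|\le d/2$, with $d<p$ even and the ordering unknown, as in Wagaman & Levina (2009). Rothman's bound is of order $(pdL/n)^{1/2}$, and the thresholding bound is of order $d(L/n)^{1/2}$.

A finer analysis of those estimators, with their prescribed tuning, would not yield (4). Take Gaussian data with $\Sigma_0=I_p+(\lambda/2)1_G$ and $d\lambda\le1$. For large $K$, $|R^-|_\infty\le\lambda$ with high probability. Thresholding then returns a diagonal matrix, and so does (1), by its subgradient equation. Every diagonal estimate has error at least $\|\Sigma_0^-\|/2\ge d\lambda/8$.

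### 4·2. The need for a joint tail condition

Theorem 1(iii) fails for every estimator if Assumption 3 is omitted. Index the variables by $\mathbb F_2^q$, so that $p=2^q$. For each set $T$ of $d$ nonzero elements, let $G_T=\{(i,j):i+j\in T\}$. There are at most $p^d$ such graphs, so the family of their subgraphs has $\rho^2\le10d$.

Suppose that $4d^2\le n$. Let $\omega\in\mathbb F_2^q$ have density $1+n^{-1/2}\sum_{g\in T}(-1)^{g\cdot\omega}$ relative to the uniform law. Put $X_{(i)}=\zeta(-1)^{i\cdot\omega}$, where $\zeta$ is an independent random sign. Then $\Sigma_0=I_p+n^{-1/2}1_{G_T}$, and Assumptions 1 and 2 hold.

Choose $T$ uniformly, and compare the resulting mixture with the law under uniform $\omega$, for which $\Sigma_0=I_p$. With $T'$ an independent copy of $T$, the likelihood ratio has second moment

$$
E\{(1+|T\cap T'|/n)^n\}\le E(e^{|T\cap T'|})\le\exp\{(e-1)d^2/(p-1)\},
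$$

by comparison with sampling with replacement. This tends to one if $d^2=o(p)$. The worst-case error is then at least $d/(2n^{1/2})$ with probability at least $1/2-o(1)$.

## Appendix

### Proofs of the main results

We repeatedly use two facts. At most $(2p)^k\le p^{2k}$ rectangles have $k_Q=k$. Also, $\|M\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum of $M$.

**Lemma A1.** *Let $\Delta$ be symmetric, with $N(\Delta)\le2$ and $G(\Delta)\subseteq G\cup G'$, where $\rho_h(G)\le\rho$ and $\rho_h(G')\le\rho$. Then $|\Delta(Q)|\le C(\lambda\rho+\lambda^2\rho^2)|Q|^{1/2}$ for every rectangle $Q$.*

*Proof.* Let $Q=I\times J$ attain $\alpha=\max_Q|\Delta(Q)|/|Q|^{1/2}$, and assume that $\alpha>0$. Cover $(G\cup G')\cap Q$ by sets $A_j$ such that $\sum_j(|A_j|h_j)^{1/2}\le2\rho|Q|^{1/2}$, where $h_j=h(A_j)+k_Q$.

For each integer $a$, group the indices $j$ with $4^{a-1}<|A_j|/h_j\le4^a$. Let $B_a$ be the union of the sets in this group, and let $\omega_a=2^a\sum h_j$, summed over the group. Then

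$$
|B_a|\le2^a\omega_a,\qquad\omega=\sum_a\omega_a\le4\rho|Q|^{1/2}.
$$

Delete each row of $Q$ that, for some $a$, contains more than $16\cdot2^a\omega/|I|$ elements of $B_a$. This removes at most $\sum_a|I|\omega_a/(16\omega)=|I|/16$ rows. Treat the columns likewise, and call the remaining rectangle $Q'$. The set $Q\setminus Q'$ is a disjoint union of at most two rectangles, each of size at most $|Q|/16$. Hence $|\Delta(Q\setminus Q')|\le\alpha|Q|^{1/2}/2$, and so $\alpha|Q|^{1/2}\le2|\Delta(Q')|$.

The sets $U_a=(Q'\cap B_a)\setminus\bigcup_{b>a}B_b$ are disjoint and cover the support of $\Delta$ in $Q'$. Put $\bar\omega_a=\sum_{b\ge a}2^{a-b}\omega_b$, so that $\sum_a\bar\omega_a=2\omega$. If $U_a$ is nonempty, then $k_Q\le2^{-a}\omega_a$, and

$$
h^*(U_a)\le k_Q+\sum_{b\ge a}2^{-b}\omega_b\le2^{1-a}\bar\omega_a,\qquad|U_a|\le2^a\bar\omega_a,\qquad\|1_{U_a}\|\le\frac{16\cdot2^a\omega}{|Q|^{1/2}} .
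$$

Since $N(\Delta)\le2$, summing over $a$ gives $|\Delta(Q')|\le C(\lambda\omega+\lambda^2\omega^2|Q|^{-1/2})$. The claim follows. □

*Proof of Theorem* 1. Under Assumption 2 the products $X_{(i)}X_{(j)}$ are uniformly subexponential. For large $K$, Bernstein's inequality gives $|S-\Sigma_0|_\infty\le\lambda$ with probability at least $1-p^{-4}$. On this event $\Sigma_0$ is feasible in (3). The matrix $\Delta=\tilde\Sigma-\Sigma_0$ then has $|\Delta|_\infty\le2\lambda$, and its graph lies in the union of two members of $\mathcal G$. This proves (ii). For $\lambda\le\kappa_1/6$ we also have $|\hat\Theta-\Theta_0|_\infty\le C\lambda$. At most $2s$ entries of this difference are nonzero, which proves (i).

Under Assumption 3, Chernoff's bound gives, for each $U$ and $x>0$,

$$
{\rm pr}\big[|(S-\Sigma_0)(U)|>C\{(|U|x/n)^{1/2}+\|1_U\|x/n\}\big]\le2e^{-x}.
$$

Take $x=10h^*(U)L$. Summing over representations,

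$$
\sum_Up^{-10h^*(U)}\le\sum_{k\ge2}p^{-8k}\sum_{b\ge1}\Big\{2\sum_Ap^{-10h(A)-10}\Big\}^b\le p^{-16}.
$$

Thus $N(S-\Sigma_0)\le1$ with probability at least $1-p^{-4}$, if $K$ is large. On both events, $\Sigma_0$ solves (3). Therefore $N(\Delta)\le2$ and $|G(\tilde\Sigma)|\le|G(\Sigma_0)|$. The latter inequality gives the final assertion.

For (iii) we use Lemma 3.3 of Bilu & Linial (2006). If a symmetric matrix $M$ has zero diagonal and absolute row sums at most $\beta$, and $|M(Q)|\le\alpha|Q|^{1/2}$ for all rectangles $Q$, then

$$
\|M\|\le C\alpha\log(2+\beta/\alpha). \tag{A1}
$$

By Lemma A1, this applies to $\Delta^-$ with $\alpha=C\rho\lambda$ and $\beta=4d\lambda$. The diagonal of $\hat\Sigma-\Sigma_0$ contributes at most $3\lambda$, and $\rho\ge1$ by Proposition 1. □

For the lower bound we need a dual description of $\rho$. Let $\mathcal M_Q$ be the finite set of matrices $1_H/|H|$, where $H$ is a nonempty subset of $G\cap Q$ for some $G\in\mathcal G$. We consider only rectangles for which $\mathcal M_Q$ is nonempty. Let $m_Q$ be the largest $m$ such that

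$$
\min_\pi E\{\exp(m^2\langle\mu,\mu'\rangle)\}\le e^{k_Q}, \tag{A2}
$$

where $\mu$ and $\mu'$ are independent with law $\pi$ on $\mathcal M_Q$. The left side is continuous in $m$, equals one at zero, and is at least $\exp(m^2/|Q|)$ by Jensen's inequality. Hence $0<m_Q<\infty$, and equality holds at $m_Q$. Put

$$
r=\max_Qm_Q/|Q|^{1/2}.
$$

Overlap moments such as (A2) are a standard source of testing lower bounds (Addario-Berry et al., 2010). The next lemma shows that if no law has small overlap, then a good code exists. It is inspired by the duality between spread measures and covers (Talagrand, 2010), and by the description of large sets through short fingerprints in the container method (Saxton & Thomason, 2015).

**Lemma A2.** *For every family, $\rho\le CL^{3/2}r$.*

*Proof.* Fix $Q$, write $m=m_Q$ and $k=k_Q$, and let $\pi$ attain the minimum in (A2). Moving mass towards any $\nu\in\mathcal M_Q$ cannot decrease the objective, so

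$$
E\{\exp(m^2\langle\nu,\mu\rangle)\}\ge e^k. \tag{A3}
$$

For $D\ge0$, let $P_D=E(\mu^{\otimes D})$, a nonnegative function on $Q^D$. Expanding (A2) gives $\sum_Dm^{2D}\|P_D\|_2^2/D!=e^k$.

Regard $P_D^2/\|P_D\|_2^2$ as the law of a random sequence of $D$ elements of $Q$. For a sequence $F$ of length less than $D$, let $w_{D,F}$ be the square root of the conditional probability function of the next element, given the initial segment $F$. Use the uniform law if $F$ has probability zero. Each $w_{D,F}$ is a nonnegative unit vector indexed by $Q$, and

$$
P_D(e_1,\ldots,e_D)=\|P_D\|_2\prod_{l=1}^Dw_{D,(e_1,\ldots,e_{l-1})}(e_l).
$$

Put $\gamma_D=\max_F\langle\nu,w_{D,F}\rangle$. Summing successively over $e_D,\ldots,e_1$ gives $\langle\nu^{\otimes D},P_D\rangle\le\|P_D\|_2\gamma_D^D$. Expanding (A3) and applying the Cauchy–Schwarz inequality, we obtain

$$
e^k\le1+\sum_{D\ge1}(m^2\gamma_D^2)^D/D!.
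$$

If $m^2\gamma_D^2\le\max(D,k)/6$ for all $D$, the right side is at most $e^{k/6}+\sum_{D>k}(e/6)^D<e^k$, because $k\ge2$. Consequently some $w=w_{D,F}$ satisfies

$$
\langle\nu,w\rangle\ge c(D+k)^{1/2}/m. \tag{A4}
$$

Order the entries of $w$ as $w_1\ge w_2\ge\cdots$, breaking ties by a fixed rule, and put $w_{|Q|+1}=0$. Let $A^{(l)}$ be the positions of the first $l$ entries. Then $w=\sum_l(w_l-w_{l+1})1_{A^{(l)}}$, and

$$
\sum_l(w_l-w_{l+1})l^{1/2}\le\sum_lw_ll^{-1/2}\le CL^{1/2}.
$$

By (A4), one of the sets $A=A^{(l)}$ satisfies

$$
\{|A|(D+k)\}^{1/2}\le CL^{1/2}m\,\nu(A). \tag{A5}
$$

Carry out this construction for every rectangle. Each tuple $(Q,D,F,l)$ determines a set, without reference to $\nu$. There are at most $p^{2k}p^{2D}p^2\le p^{3(k+D)}$ tuples with given $k_Q=k$ and $D$. Let $h(A)$ be the least value of $4(k_Q+D)$ over tuples that determine $A$, and infinity if there is none. This is a code, since $\sum_{k\ge2}\sum_{D\ge1}p^{-k-D}\le1$.

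Given $G\in\mathcal G$ and $Q$, start from $H_0=G\cap Q$. While $H_{j-1}$ is nonempty, choose $A_j$ from (A5) with $\nu=1_{H_{j-1}}/|H_{j-1}|$, and set $H_j=H_{j-1}\setminus A_j$. Each step removes at least one element, so we obtain a cover. It satisfies

$$
\sum_j[|A_j|\{h(A_j)+k_Q\}]^{1/2}\le CL^{1/2}m_Q\sum_j\frac{|H_{j-1}|-|H_j|}{|H_{j-1}|}\le CL^{3/2}m_Q,
$$

because the last sum is at most $\sum_{l\le|H_0|}1/l$. Dividing by $|Q|^{1/2}$ completes the proof. □

We next regularize an extremal law in (A2).

**Lemma A3.** *There are a rectangle $I'\times J$, with $t=|I'|\ge|J|/256$, and a random nonnegative matrix $V$ indexed by it, with the following properties. The matrix takes finitely many values, each supported in a member of $\mathcal G$. All its row sums equal a nonrandom number $v$. For an independent copy $V'$,*

$$
E(\exp\langle V,V'\rangle)\le e^t,\qquad\|V\|\le r,\qquad v(t/|J|)^{1/2}\ge cr/L .
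$$

*Proof.* Let $Q=I\times J$ attain $r$. By symmetry we may assume that $|I|\ge|J|$. Write $m=m_Q$ and $k=k_Q$, so that $|Q|\le k|J|\le2|Q|$. Let $\mu$ have the optimal law. Conditioning this law on an event of probability at least $2^{-k-1}$ leaves the exponential moment in (A2) at most $4^{k+1}e^k\le e^{4k}$.

We claim that, with probability at least $1/2$, every subrectangle with a side of size at most $|J|/256$ has $\mu$-mass at most $1/4$. Otherwise some fixed such subrectangle $Q'$ has $\mu(Q')>1/4$ with probability at least $2^{-k-1}$. Condition on this event, restrict $\mu$ to $Q'$ and renormalize. The result belongs to $\mathcal M_{Q'}$ and is entrywise at most $4\mu$. Jensen's inequality then gives $m_{Q'}^2\ge m^2k_{Q'}/(64k)$. Since $k_{Q'}/|Q'|\ge256/|J|$,

$$
m_{Q'}^2/|Q'|\ge4m^2/(k|J|)\ge2r^2,
$$

contrary to the definition of $r$.

On the event in the claim, set the $q=\lfloor|J|/256\rfloor$ heaviest columns of $\mu$ to zero. Every column sum is now at most $256/|J|$. The ordered row sums $v_1\ge v_2\ge\cdots$ satisfy $\sum_{l>q}v_l\ge1/2$. Hence $tv_t\ge\beta=1/(5L)$ for some $t>q$. Keep the $t$ heaviest rows, and scale each of them down to have sum $\beta/t$. Call the result $\tilde\mu$; it is entrywise at most $\mu$.

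For some row set $I'$, the event that the claim holds and that $I'$ is the retained set has probability at least $2^{-k-1}$. Condition on this event, and put $V=m(t/k)^{1/2}\tilde\mu/16$. The moment bound follows from Jensen's inequality. The row and column sums give $\|V\|^2\le m^2\beta/(k|J|)\le r^2$. Finally,

$$
v(t/|J|)^{1/2}=\frac{m\beta}{16(k|J|)^{1/2}}\ge cr/L .\qquad\square
$$

The Gaussian likelihood involves all the traces ${\rm tr}\{(V^{\rm T}V')^j\}$, whereas Lemma A3 controls only the first. Nonnegativity allows us to bound the others.

**Lemma A4.** *Let $V$ and $V'$ be as in Lemma A3, and let $\varepsilon=\delta\min\{1,(n/L)^{1/2}/r\}$. For all sufficiently small $\delta>0$,*

$$
E\{\det(I_{|J|}-\varepsilon^2V^{\rm T}V'/n)^{-n}\}\le\exp(C\delta^2t),
$$

*where $C$ does not depend on $\delta$.*

*Proof.* Condition on $V'$, and let $a_i$ and $b_j$ be the Euclidean norms of its rows and columns. Let $\mathcal K$ be the symmetric convex set of matrices $M$ such that

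$$
|M|_\infty\le CL^{1/2},\qquad|(V'M^{\rm T}V')_{ij}|\le CL^{1/2}a_ib_j\quad(i\in I',\ j\in J).
$$

Let $Z$ be an independent standard Gaussian matrix. Since $(V'Z^{\rm T}V')_{ij}$ has standard deviation $a_ib_j$, we have ${\rm pr}(Z\in\mathcal K)\ge1/2$ for large $C$. By Gaussian isoperimetry, the Frobenius distance from $Z$ to $\mathcal K$ exceeds $x$ with probability at most $e^{-x^2/2}$.

The likelihood ratio of $V+Z$ to $Z$ has second moment at most $e^t$, by Lemma A3. By the Cauchy–Schwarz inequality, the distance from $V+Z$ to $\mathcal K$ exceeds $x$ with probability at most $e^{t/2-x^2/4}$. Let $\Lambda$ be the distance from $V$ to $2\mathcal K$. If $\Lambda>x$ and $Z\in\mathcal K$, then $V+Z$ is at distance more than $x$ from $\mathcal K$. Therefore ${\rm pr}(\Lambda>x\mid V')\le2e^{t/2-x^2/4}$, and

$$
E(e^{\Lambda^2/8})\le1+2e^{t/2}\le e^{2t}. \tag{A6}
$$

Define $\Lambda'$ by exchanging $V$ and $V'$. It also satisfies (A6).

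Write $V=V_0+W$, with $V_0\in2\mathcal K$ and $\|W\|_F=\Lambda$. For every nonnegative matrix $P$,

$$
\langle P,V'V_0^{\rm T}V'\rangle\le CL^{1/2}\sum_{i,j}P_{ij}a_ib_j\le\theta\|P\|,\qquad\theta=CL^{1/2}\|V'\|_F^2. \tag{A7}
$$

The corresponding decomposition of $V'$ gives $\|V'\|_F^2\le CL^{1/2}|V'|_1+\Lambda'\|V'\|_F$. Since $|V'|_1\le r(t|J|)^{1/2}\le16rt$, it follows that $\|V'\|_F^2\le CL^{1/2}rt+\Lambda'^2$. Use this bound if $r\ge1$, and $\|V'\|_F^2\le tr^2$ otherwise. In both cases $\theta\le CLr(t+\Lambda'^2)$.

Put $Y=V'V^{\rm T}V'$. Applying (A7) with $P=Y$ gives $\|Y\|_F^2\le r^3\theta+r^2\Lambda\|Y\|_F$. Hence

$$
\|Y\|_F^2\le2r^3\theta+r^4\Lambda^2,\qquad\Lambda\|Y\|_F\le r\theta+r^2\Lambda^2 .
$$

For $j\ge2$, apply (A7) with $P=V(V'^{\rm T}V)^{j-2}$ to obtain

$$
\begin{aligned}
{\rm tr}\{(V^{\rm T}V')^j\}&=\langle P,V'V_0^{\rm T}V'\rangle+\langle W,Y(V^{\rm T}V')^{j-2}\rangle\\
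&\le r^{2j-3}\theta+r^{2j-4}\Lambda\|Y\|_F\le CLr^{2j-2}(t+\Lambda^2+\Lambda'^2).
\end{aligned}
$$

Since $\varepsilon\le\delta$ and $\varepsilon^2r^2/n\le\delta^2/L$,

$$
\begin{aligned}
-n\log\det(I_{|J|}-\varepsilon^2V^{\rm T}V'/n)&=n\sum_{j\ge1}j^{-1}(\varepsilon^2/n)^j\,{\rm tr}\{(V^{\rm T}V')^j\}\\
&\le C\delta^2(\langle V,V'\rangle+t+\Lambda^2+\Lambda'^2).
\end{aligned}
$$

For small $\delta$, the result follows from Hölder's inequality, Lemma A3 and (A6). □

*Proof of Theorem* 2. If $\rho\lambda\le c$, the upper bound follows from Theorem 1(iii). Otherwise use the estimator $I_p$, whose error is at most $\kappa_2$.

For the lower bound, take $V$ and $\varepsilon$ as in Lemma A4. Let $\zeta$ be uniform on $\{-1,1\}^{I'}$, independently of $V$. Let $\Sigma_0$ have unit diagonal, the block $B=\varepsilon n^{-1/2}{\rm diag}(\zeta)V$ on $I'\times J$, its transpose on $J\times I'$, and zeros elsewhere. Its graph belongs to $\mathcal G$. As $\|B\|\le\delta L^{-1/2}$, Assumption 1 holds for small $\delta$.

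Let $\mathbb P_\zeta$ be the law of the sample given $\zeta$, averaged over $V$, and let $\mathbb P_0$ be its law under $N(0,I_p)$. By Gaussian integration, the likelihood ratios for two blocks $B$ and $B'$ have inner product $\det(I_{|J|}-B^{\rm T}B')^{-n}$ under $\mathbb P_0$. Common signs cancel in $B^{\rm T}B'$. By Lemma A4 and Jensen's inequality, the Kullback–Leibler divergence of $\mathbb P_\zeta$ from $\mathbb P_0$ is at most $C\delta^2t$.

The mutual information between $\zeta$ and the sample is thus at most $C\delta^2t$. The signs are independent, so the sum of their individual mutual informations with the sample obeys the same bound. For a small constant $\delta$, Fano's inequality and concavity of entropy show that any estimator of $\zeta$ errs in an expected proportion at least $1/4$ of the coordinates. It therefore makes at least $t/8$ errors with probability at least $1/7$.

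Given any covariance estimator $\bar\Sigma$, estimate $\zeta_i$ by the sign of $\sum_{j\in J}\bar\Sigma_{ij}$. Whenever this is wrong, $|\sum_{j\in J}(\bar\Sigma-\Sigma_0)_{ij}|\ge\varepsilon vn^{-1/2}$. With probability at least $1/7$, therefore,

$$
\|\bar\Sigma-\Sigma_0\|\ge\frac{\varepsilon v}{n^{1/2}}\left(\frac{t}{8|J|}\right)^{1/2}\ge\frac cL\min(rn^{-1/2},L^{-1/2})\ge cL^{-5/2}\min(\rho n^{-1/2},1),
$$

by Lemmas A3 and A2. Since $1/7>1/8$, the lower bound follows. □

*Proof of Theorem* 3. The two events in the proof of Theorem 1 have the stated probabilities for any code. On them $\Sigma_0$ is feasible, so $\rho_h\{G(\check\Sigma)\}\le\rho_0$. By (A8) below, both graphs have degree at most $\rho_0^2$. Apply Lemma A1 to $\Delta=\check\Sigma-\lambda I_p-\Sigma_0$, and then apply (A1) to $\Delta^-$ with $\alpha=C\rho_0\lambda$ and $\beta=4\rho_0^2\lambda$. The diagonal again contributes at most $3\lambda$.

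If $h_j$ attains $\rho(\mathcal G_j)$, then $h=1+\min_jh_j$ is a code. It satisfies $h(A)+k_Q\le2\{h_j(A)+k_Q\}$ for every $j$, which gives the last claim. □

*Proof of Proposition* 1. Let vertex $i$ of $G$ have a nonempty neighbour set $J$, and take $Q=\{i\}\times J$. Every cover of $G\cap Q$ has $\sum_j|A_j|^{1/2}\ge|J|^{1/2}$. Hence, for every code,

$$
\rho_h(G)\ge(|J|+1)^{1/2}. \tag{A8}
$$

If $G$ has maximum degree $d_G$, then $|G\cap Q|\le d_G\min(|I|,|J|)$ for any rectangle $Q=I\times J$, so

$$
|G\cap Q|\,k_Q\le2d_G|Q|. \tag{A9}
$$

For (i), use the code $h(A)=3|A|$ and cover $G\cap Q$ by itself. Since $|G\cap Q|\le\|1_G\||Q|^{1/2}$ and $d_G\le\|1_G\|^2$, (A9) gives $\rho_h(G)^2\le5\|1_G\|^2$. Also $\|1_G\|\le\min(d,s^{1/2})$.

For (ii), associate with $Q$ the set $Q$ itself if $k_Q\le d$, and otherwise all nonempty sets $H\cap Q$ with $H\in\mathcal H$. Give each set the least length $(b+3)k_Q$ over its associated rectangles, and give all other sets infinite length. At most $p^{(b+2)k}$ sets arise from rectangles with $k_Q=k$, so this is a code. Every nonempty $G\cap Q$ lies in one associated set $A$. This set has $|A|k_Q\le2d|Q|$, directly if $k_Q\le d$ and by (A9) otherwise. Thus $\rho^2\le2(b+4)d$. □

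## References

Addario-Berry, L., Broutin, N., Devroye, L. & Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* **38**, 3063–92.

Barron, A. R. & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Info. Theory* **37**, 1034–54.

Berthet, Q. & Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proc. Mach. Learn. Res.* **30**, 1046–66.

Bickel, P. J. & Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–604.

Bilu, Y. & Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* **26**, 495–519.

Cai, T. T., Ma, Z. & Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Prob. Theory Rel. Fields* **161**, 781–815.

Cai, T. T. & Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–420.

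Choi, Y.-G., Lim, J., Roy, A. & Park, J. (2019). Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage. *J. Mult. Anal.* **171**, 234–49.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.* **36**, 2717–56.

Gao, C., Ma, Z. & Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.* **45**, 2074–101.

Levina, E. & Vershynin, R. (2012). Partial estimation of covariance matrices. *Prob. Theory Rel. Fields* **153**, 405–19.

Liu, H., Wang, L. & Zhao, T. (2014). Sparse covariance matrix estimation with eigenvalue constraints. *J. Comp. Graph. Statist.* **23**, 439–59.

Ozminkowski, S., Jiang, H. & Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.

Rothman, A. J. (2012). Positive definite estimators of large covariance matrices. *Biometrika* **99**, 733–40.

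Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Prob.* **18**, no. 82.

Saxton, D. & Thomason, A. (2015). Hypergraph containers. *Invent. Math.* **201**, 925–92.

Talagrand, M. (2010). Are many small sets explicitly small? In *Proc. 42nd ACM Symp. Theory of Computing*, pp. 13–36.

Wagaman, A. S. & Levina, E. (2009). Discovering sparse covariance structures with the Isomap. *J. Comp. Graph. Statist.* **18**, 551–72.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge: Cambridge University Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Am. Math. Soc.* **133**, 167–78.

Xue, L., Ma, S. & Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Am. Statist. Assoc.* **107**, 1480–91.
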